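# Local Quasi-Static Linearization for Quadrotor Path Following without Thrust Transversality, and the Least Memory for Path Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Lawati and Akhtar showed that a quadrotor can follow a closed path with exactly linear error dynamics and no controller states, provided that the thrust axis stays transverse to a surface containing the path. This condition excludes slow vertical loops and vertical climbs. We remove it. For every smooth closed embedded path and every smooth speed profile whose required thrust never vanishes, we give a closed-form static feedback that exactly linearizes the error dynamics near the desired motion and makes that motion locally exponentially stable. For positive speed profiles, we then determine how many controller states path invariance requires. The answer depends on an explicit index $c\in\{0,1,2\}$ that measures the contact of the path with free-fall trajectories. A smooth controller with $k$ states can keep the vehicle on the path for all near-nominal initial values of the first $r\in\{1,2,3\}$ derivatives of arc length if and only if $k\ge r+c-3$. This bound is attained together with local exponential stability and exactly linear error dynamics.

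## I. Introduction

A path-following controller steers a vehicle to a curve without prescribing when each point is to be reached. Its characteristic property is path invariance: a vehicle that is already moving along the curve can correct its speed and heading without leaving it. Transverse feedback linearization [1], [2] obtains this property by making the deviation from the desired motion obey a linear system.

For a quadrotor, the classical designs [3], [4] treat the thrust and its derivative as two controller states. Al Lawati and Akhtar [5] eliminated both states by means of quasi-static feedback [6], a technique applied earlier to the translational dynamics in [7]. Their quasi-static transverse feedback linearization (QSTFL) gives local exponential stability [5, Theorem 4]. It assumes that the thrust axis is transverse to one of two surfaces that intersect in the path. If the thrust is tangent to the path at a single point, no choice of surfaces satisfies this assumption. Such tangency is special among space curves, but it occurs on every slow vertical loop and on every vertical climb.

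Subsequent work extends QSTFL to rotor failure [8], [9], while the multi-vehicle design in [10] retains dynamic extension. The vector-field controllers of [11] give exponential error bounds with the body rates as inputs. The flatness-based design of [12] assumes a uniform relative degree and uses a virtual coordinate at self-intersections. Orbital stability alone can also be obtained from the linearization along a periodic motion [13], [14]. We know of no earlier result that gives exact linearization without controller states when the thrust becomes tangent to the path, or that bounds from below the number of states needed for path invariance.

This paper settles both questions. Like those of [5], our results are local. The contributions are: (i) a closed-form QSTFL that needs no transversality, uses no Euler angles, and allows paths that cross themselves at nonzero speed (Theorem 5); (ii) for positive speed and smooth controllers, the exact number of controller states needed for each order of path invariance (Theorem 8); and (iii) for positive speed, a proof that transversality is precisely the condition under which bounded thrust suffices for every nearby state that can be kept on the path (Theorem 9).

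## II. Notation and Math Preliminaries

### A. Notation

Smooth means $C^\infty$. We write $\mathrm{col}(\cdot)$ for a stacked vector, $R_i$ for the $i$th column of $R$, and $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$. The matrix $S(\Omega)$ is defined by $S(\Omega)y=\Omega\times y$. The path parameter $\xi$ belongs to the circle $\mathbb S=\mathbb R/L\mathbb Z$. Primes denote derivatives in $\xi$, while dots and superscripts $(j)$ denote derivatives in time. The pair $(A_{cj},B_{cj})$ describes a chain of $j$ integrators.

### B. Math Preliminaries

We use two standard facts. An oriented plane bundle over a circle has a smooth orthonormal frame. A smooth map into a manifold of higher dimension has an image of measure zero. We also need the following.

**Theorem 1** (Generalized inverse function theorem [15]). *Suppose that a smooth map $\sigma$ is injective on a compact submanifold $Z$, and that $\mathrm d\sigma$ is invertible at each point of $Z$. Then $\sigma$ maps a neighborhood of $Z$ diffeomorphically onto a neighborhood of $\sigma(Z)$.*

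## III. Modeling

The state is $x=(p,v,R,\Omega)\in\mathcal X=\mathbb R^3\times\mathbb R^3\times\mathsf{SO}(3)\times\mathbb R^3$. The input $u=(u_t,\tau)$ consists of a thrust $u_t>0$ and a torque $\tau\in\mathbb R^3$. With mass $m$, inertia $J$, and $e_3$ pointing down,

$$
\dot p=v,\qquad \dot v=ge_3-\frac{u_t}{m}R_3,\qquad \dot R=RS(\Omega),\qquad J\dot\Omega=\tau-\Omega\times J\Omega. \tag{1}
$$

A *controller with $k$ states* is a pair $u=\kappa(x,\omega)$, $\dot\omega=\kappa_0(x,\omega)$, smooth on an open subset of $\mathcal X\times\mathbb R^k$, with positive thrust. It is *static* if $k=0$.

## IV. Problem Formulation

Let $\gamma:\mathbb S\to\mathbb R^3$ be a smooth closed curve parameterized by arc length, with unit tangent $\rho=\gamma'$. We write $y^\perp=y-\langle y,\rho\rangle\rho$ and $\rho_3=\langle\rho,e_3\rangle$. Let $v_d:\mathbb S\to\mathbb R$ be a smooth speed profile. Flying it requires $u_tR_3/m=F_d(\xi)$, where

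$$F_d=ge_3-v_d(v_d\rho)'.$$

If $F_d$ never vanishes, there is a smooth $R_d:\mathbb S\to\mathsf{SO}(3)$ with $R_de_3=F_d/\|F_d\|$. Choosing one amounts to choosing the desired heading. Define $\Omega_d$ by $S(\Omega_d)=v_dR_d^\top R_d'$, and put

$$x^*=(\gamma,\ v_d\rho,\ R_d,\ \Omega_d),\qquad \mathcal X^*=x^*(\mathbb S).$$

**Assumption 1.** **(H1)** $F_d(\xi)\ne0$ for all $\xi$. **(H2)** The map $x^*$ is injective.

Condition H1 is necessary, since $u_t>0$. Condition H2 is automatic for the embedded paths of [5]. It also holds if $v_d>0$ and the branches at each self-intersection have distinct tangents.

When $\dot\xi=v_d(\xi)$, the curve $x^*(\xi(t))$ solves (1) with a smooth input $u^*(\xi)$ whose thrust is $m\|F_d\|$. We call this the *desired motion*.

Take a smooth orthonormal frame $n_1,n_2$ normal to $\rho$, and set

$$q=\mathrm{col}(h_1,h_2,\xi),\qquad P(q)=\gamma(\xi)+h_1n_1(\xi)+h_2n_2(\xi).$$

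At $h_1=h_2=0$, the matrix $\mathrm dP=[n_1,n_2,\rho]$ is orthogonal. By H2 and Theorem 1, the relations $p=P(q)$ and $v=\mathrm dP\,\dot q$ make $(q,\dot q,R,\Omega)$ coordinates near $\mathcal X^*$. In these coordinates,

$$
\ddot q=a-\frac{u_t}{m}b,\qquad a=\mathrm dP^{-1}\big(ge_3-\mathrm d^2P[\dot q,\dot q]\big),\qquad b=\mathrm dP^{-1}R_3. \tag{2}
$$

The vehicle is *on the path* when $h_1=h_2=0$. The speed and heading errors are

$$h_3=\dot\xi-v_d(\xi),\qquad h_4=\langle R_d(\xi)e_2,R_1\rangle .$$

Under an attitude variation $R\exp(\epsilon S(\delta))$, the axis $R_3$ changes at the rate $\delta_2R_1-\delta_1R_2$. On $\mathcal X^*$, the error $h_4$ changes at the rate $\delta_3$. Thus $(R_3,h_4)$ are attitude coordinates near $R_d(\xi)$.

Along a smooth motion on the path, the state is determined by the arc length, its first three derivatives, the heading, and the heading rate. We grade invariance by how many of these data may be chosen freely.

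**Definition 1.** Let $r\in\{1,2,3\}$. A controller has *path invariance of order $r$* if there is a smooth family of initial states $\iota(\xi,\theta)\in\mathcal X\times\mathbb R^k$, defined for $\xi\in\mathbb S$ and small $\theta\in\mathbb R^{r+2}$, with the following properties. The closed-loop solution from $\iota(\xi,\theta)$ stays on the path for all $t\ge0$. It starts at arc length $\xi$ with

$$\mathrm{col}\big(h_3,\dots,h_3^{(r-1)},h_4,\dot h_4\big)=\theta .$$

For $\theta=0$, its $x$-component is the desired motion.

Order 1 leaves the initial speed free, order 2 also the acceleration, and order 3 also the jerk.

**Problem 1.** Given $k$ and $r$, find a controller with $k$ states such that:

- **G1** The set $\mathcal X^*\times\{0\}$ is invariant and locally exponentially stable.
- **G2** The controller has path invariance of order $r$.
- **G3** In smooth coordinates near $\mathcal X^*\times\{0\}$, the $11+k$ variables transverse to this set obey a linear time-invariant system.

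**Remark 1.** The designs [3], [4] correspond to $(k,r)=(2,3)$. The design [5] corresponds to $(k,r)=(0,3)$, under its assumption A2 that $\langle\nabla h_2,R_3\rangle\neq0$ for a function $h_2$ vanishing on the path. Such a function exists if and only if $F_d^\perp$ never vanishes. Indeed, $\nabla h_2$ is normal to the path, and for the converse one takes $n_2=F_d^\perp/\|F_d^\perp\|$.

## V. Solution Using a QSTFL

We first record the normal form of [3], [4] in the present coordinates. Let $\zeta=\mathrm{col}(\zeta^\perp,\zeta^\parallel)\in\mathbb R^{13}$, where

$$
\zeta^\perp=\mathrm{col}\big(h_1,\dots,h_1^{(3)},h_2,\dots,h_2^{(3)}\big),\qquad 
\zeta^\parallel=\mathrm{col}\big(h_3,\dot h_3,\ddot h_3,h_4,\dot h_4\big).
$$

**Lemma 2.** *Under Assumption 1, the map $(x,u_t,\dot u_t)\mapsto(\xi,\zeta)$ is a diffeomorphism from a neighborhood of the desired motion onto a neighborhood of $\mathbb S\times\{0\}$. In particular, $x=\Psi(\xi,\zeta)$ there, for a submersion $\Psi$. Moreover, every smooth curve $(\xi,h)$ with $\dot\xi=v_d(\xi)+h_3$ and small $\zeta$ comes from a solution of (1), whose input is a smooth function of $(\xi,\zeta,\dot\zeta)$.*

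*Proof.* Fix $(q,\dot q)$, and let $\bar M$ be the derivative of $(\ddot q,h_4)$ with respect to the thrust and the attitude variation $\delta$. By (2), a vector in its kernel leaves $u_tR_3$ unchanged to first order. Since $u_t>0$, its thrust component and $\delta_1,\delta_2$ vanish. On the desired motion, the row of $h_4$ then gives $\delta_3=0$. Hence $\bar M$ is invertible there.

The same matrix multiplies $(\dot u_t,\Omega)$ in $(q^{(3)},\dot h_4)$. The map to $(q,\dot q,\ddot q,h_4,q^{(3)},\dot h_4)$ therefore has a block triangular Jacobian with invertible diagonal blocks. These variables differ from $(\xi,\zeta)$ by an invertible triangular substitution, so Theorem 1 applies. Finally, $\bar M$ multiplies $(\ddot u_t,J^{-1}\tau)$ in $(q^{(4)},\ddot h_4)$, so these highest derivatives can be assigned freely. ∎

The tangential acceleration responds to the thrust even where the normal acceleration does not. We therefore combine the two.

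**Lemma 3.** *Under Assumption 1, the frame $n_1,n_2$ and a smooth function $\mu:\mathbb S\to\mathbb R$ can be chosen so that $b_2+\mu b_3>0$ on $\mathcal X^*$.*

*Proof.* Start with any frame. The components of $R_de_3$ along $n_1,n_2$ trace a set of measure zero in $\mathbb R^2$. Pick a point $o$ outside this set with $\|o\|<1$, and let $l=R_de_3-o_1n_1-o_2n_2$. Then $l^\perp$ never vanishes, and $\langle l,R_de_3\rangle\ge1-\|o\|>0$. Redefine

$$
n_2=\frac{l^\perp}{\|l^\perp\|},\qquad n_1=n_2\times\rho,\qquad \mu=\frac{\langle l,\rho\rangle}{\|l^\perp\|}. \tag{3}
$$

On $\mathcal X^*$ we obtain $b_2+\mu b_3=\langle l,R_de_3\rangle/\|l^\perp\|>0$. ∎

Fix this frame and a constant $\alpha>0$, and put $w=\dot h_3+\alpha h_3$. We use the thrust to enforce

$$
\ddot h_2+\mu(\xi)\,w=h_1. \tag{4}
$$

The lateral offset $h_1$ then acts as the input of the $h_2$-dynamics. Spending one input to join two integrator chains is an idea from nonregular feedback linearization [16]. Here the term $\mu w$ removes the singularity, and the torque will compensate for it exactly. By (2), relation (4) is equivalent to

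$$
u_t=m\,\frac{a_2+\mu\,(a_3-v_d'\dot\xi+\alpha h_3)-h_1}{b_2+\mu b_3}. \tag{5}
$$

The desired motion satisfies (4). Hence (5) equals $m\|F_d\|$ on $\mathcal X^*$, and it is smooth and positive nearby.

With this thrust, $\ddot q$ and $\eta=\mathrm{col}(\ddot h_1,\dot h_3,h_4)$ are functions of $(q,\dot q,R)$. Let $M$ be the $3\times3$ derivative of $\eta$ with respect to $\delta$. Then $\dot\eta$ equals $M\Omega$ plus a function of $(q,\dot q,R)$, and

$$\ddot\eta=\mathrm{col}\big(h_1^{(4)},h_3^{(3)},\ddot h_4\big)=MJ^{-1}\tau+\tilde b(x),$$

where $\tilde b$ is the value of $\ddot\eta$ at $\tau=0$.

The matrix $M$ is invertible on $\mathcal X^*$. Indeed, if $M\delta=0$, then $\ddot h_1$, $\ddot\xi$ and $h_4$ are unchanged to first order. By (4), so is $\ddot h_2$. Thus $\delta$, together with the induced thrust variation, lies in $\ker\bar M=\{0\}$.

Given smooth auxiliary inputs $\nu=\mathrm{col}(\nu_2,\nu_3,\nu_4)$, apply

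$$
\tau=JM^{-1}\Big(\mathrm{col}\big(\nu_2+(\mu w)^{(4)},\ \nu_3,\ \nu_4\big)-\tilde b\Big). \tag{6}
$$

The derivatives of $\mu w$ are expanded by the chain rule, using $\dot\xi=v_d+h_3$ and $h_3^{(3)}=\nu_3$. Thus (6) depends only on $x,\nu,\dot\nu_3,\ddot\nu_3$, so it is quasi-static.

The second row of (6) gives $h_3^{(3)}=\nu_3$, which makes the expansion valid along solutions. The first row and (4) then give $h_2^{(6)}=h_1^{(4)}-(\mu w)^{(4)}=\nu_2$. Define

$$z^2=\mathrm{col}(h_2,\dots,h_2^{(5)}),\qquad z^3=\mathrm{col}(h_3,\dot h_3,\ddot h_3),\qquad z^4=\mathrm{col}(h_4,\dot h_4).$$

For $z=\mathrm{col}(z^2,z^3,z^4)\in\mathbb R^{11}$, we have obtained the Brunovský form

$$
\dot z^2=A_{c6}z^2+B_{c6}\nu_2,\qquad \dot z^3=A_{c3}z^3+B_{c3}\nu_3,\qquad \dot z^4=A_{c2}z^4+B_{c2}\nu_4. \tag{7}
$$

We close the loop with

$$
\nu_i=-K_iz^i,\qquad i=2,3,4. \tag{8}
$$

## VI. Stability Analysis

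We first check that (8) creates no algebraic loop and that $z$ is a full set of transverse coordinates.

**Lemma 4.** *Under (5) and (8), $z$ is a smooth function of $x$. The map $\sigma:x\mapsto(\xi,z)$ is a diffeomorphism from a neighborhood of $\mathcal X^*$ onto a neighborhood of $\sigma(\mathcal X^*)=\mathbb S\times\{0\}$.*

*Proof.* The map $(q,\dot q,R,\Omega)\mapsto(q,\dot q,\eta,\dot\eta)$ has a block triangular Jacobian with diagonal blocks $I,I,M,M$. Both $\eta$ and $\dot\eta$ vanish on $\mathcal X^*$. By Theorem 1,

$$\big(\xi,\ h_2,\dot h_2,\ h_1,\dot h_1,\ddot h_1,h_1^{(3)},\ z^3,\ z^4\big)$$

are coordinates near $\mathcal X^*$, and they send $x^*(\xi)$ to $(\xi,0)$.

Under (8), $\nu_3^{(j)}=-K_3(A_{c3}-B_{c3}K_3)^jz^3$. Each $(\mu w)^{(j)}$ is therefore a smooth function of $(\xi,z^3)$ that vanishes at $z^3=0$. By (4), the remaining entries of $z^2$ are

$$h_2^{(j+2)}=h_1^{(j)}-(\mu w)^{(j)},\qquad 0\le j\le3 .$$

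This substitution is smoothly invertible and fixes $\mathbb S\times\{0\}$. ∎

**Theorem 5.** *Let Assumption 1 hold, and let the gains (8) make (7) Hurwitz. Then (5), (6) and (8) define a smooth static feedback with positive thrust near $\mathcal X^*$, and it achieves G1 and G3. If $-\alpha$ is an eigenvalue of $A_{c3}-B_{c3}K_3$, the feedback also has path invariance of order 1.*

*Proof.* By Lemma 4 and its proof, the feedback is a smooth function of $x$. In the coordinates $\sigma$, the closed loop consists of the Hurwitz system (7)–(8) and the equation $\dot\xi=v_d+h_3$ on the compact set $\mathbb S$. Solutions with small $z(0)$ therefore remain in the coordinate neighborhood, and $z$ decays exponentially. Near $\mathcal X^*$, the distance to $\mathcal X^*$ is comparable to $\|z\|$. This proves G1 and G3.

Now suppose that the characteristic polynomial of the $h_3$-dynamics has the root $-\alpha$. Then $w$ obeys a homogeneous linear equation of order two, so the set $\{z^2=0,\ w=\dot w=0\}$ is invariant. On this set $h_2=0$, and $h_1=0$ by (4). It is parameterized by $(\xi,h_3,h_4,\dot h_4)$, which gives the family in Definition 1. ∎

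Thus the stability theorem of [5] holds without A2, with algebraic thrust and a $3\times3$ decoupling matrix as before. The speed profile may have zeros. The next section shows that order 1 is the most that static feedback can guarantee for all paths, and it finds the best order for each path flown at positive speed.

## VII. Invariance Analysis

Throughout this section, Assumption 1 holds and $v_d>0$.

### A. The ballistic index

For a motion $p=\gamma(\xi)$, the vector $F=ge_3-\ddot p=u_tR_3/m$ satisfies

$$
F=N(\xi,\dot\xi)+f\rho,\qquad \dot F=-\xi^{(3)}\rho-3\dot\xi\ddot\xi\,\gamma''-\dot\xi^3\gamma''', \tag{9}
$$

where $N(\xi,s)=ge_3^\perp-s^2\gamma''$ and $f=g\rho_3-\ddot\xi$. With $\Pi=I-R_3R_3^\top$,

$$
R_3=F/\|F\|,\qquad \dot R_3=\Pi\dot F/\|F\|. \tag{10}
$$

**Definition 2.** Let

$$N_0=ge_3^\perp-v_d^2\gamma''=F_d^\perp,\qquad N_1=3g\rho_3\gamma''+v_d^2(\gamma''')^\perp .$$

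Set $c(\xi)=0$ if $N_0\ne0$, set $c(\xi)=1$ if $N_0=0$ and $N_1\neq0$, and set $c(\xi)=2$ if $N_0=N_1=0$. The *ballistic index* is $c=\max_\xi c(\xi)$.

Setting $F=0$, and then also $\dot F=0$, in (9) explains the name. The free-fall trajectory launched from $\gamma(\xi)$ with velocity $v_d\rho$ follows the path to second order exactly when $c(\xi)\ge1$, and to third order exactly when $c(\xi)=2$. By Remark 1, the setting of [5] has $c=0$.

Suppose that $N_0(\xi)=0$, $\dot\xi=v_d$ and $f\ne0$. Then $\dot F^\perp=v_d(3f\gamma''-N_1)$, and (10) becomes

$$
R_3=\operatorname{sgn}(f)\,\rho,\qquad \dot R_3=\operatorname{sgn}(f)\,v_d\Big(3\gamma''-\frac{N_1}{f}\Big). \tag{11}
$$

**Lemma 6.** *Restrict $\Psi$ to the six-dimensional set $\{\zeta^\perp=0\}$. At $(\xi,0)$, the kernel of its derivative is*

$$\{0\},\qquad \mathrm{span}\{\partial/\partial\ddot h_3\},\qquad\text{or}\qquad \mathrm{span}\{\partial/\partial\dot h_3,\ \partial/\partial\ddot h_3\}$$

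*for $c(\xi)=0$, $1$, or $2$, respectively. In particular, its rank is $6-c(\xi)$.*

*Proof.* The quantities $\xi,h_3,h_4,\dot h_4$ are functions of $x$, so a kernel vector does not change them. With these fixed, $(\dot h_3,\ddot h_3)$ and $(\ddot\xi,\xi^{(3)})$ differ by an invertible triangular substitution. Moreover, $x$ is unchanged to first order exactly when $(R_3,\dot R_3)$ is.

If $N_0\ne0$, then $\Pi\rho\neq0$. By (9) and (10), both $\partial R_3/\partial\ddot\xi$ and $\partial\dot R_3/\partial\xi^{(3)}$ equal $-\Pi\rho/\|F\|$, while $R_3$ does not depend on $\xi^{(3)}$. The kernel is therefore trivial.

If $N_0=0$, use (11). Neither expression depends on $\xi^{(3)}$. The first is locally independent of $\ddot\xi$, and the second has a nonzero derivative in $\ddot\xi$ exactly when $N_1\ne0$. ∎

Lemma 6 identifies the initial data that the vehicle state fails to record to first order. The controller has to store them.

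### B. Assigning the closed-loop modes

Let $n=11+k$. Near $\mathcal X^*\times\{0\}$ we use the coordinates $(\xi,\chi)$, where $\chi=\mathrm{col}(z,\omega)\in\mathbb R^n$. Here $z(x)$ comes from Lemma 4 with any fixed gains, and it serves only as a coordinate. Regard $\tilde u=\mathrm{col}(u-u^*(\xi),\dot\omega)$ as the input. The linearization along the desired motion has the form

$$
\dot\chi=A(\xi)\chi+B(\xi)\tilde u,\qquad \dot\xi=v_d(\xi). \tag{12}
$$

Since $v_d>0$, functions of $\xi$ can be identified with functions of time having the period of the desired motion. Put $D=v_d\,\mathrm d/\mathrm d\xi$.

By Lemma 2, $\chi$ is a function of $(\xi,\zeta,\omega)$. It vanishes at $(\zeta,\omega)=0$, and its derivative $Q(\xi)$ with respect to $(\zeta,\omega)$ there is onto. Let $\lambda\in\mathbb R$, and let $C:\mathbb S\to\mathbb R^{4+k}$ be smooth. In the vector $(\zeta,\omega)$, replace each $h_i^{(j)}$ by the $i$th component of $(D+\lambda)^jC$, and replace $\omega$ by the last $k$ components of $C$. Applying $Q$ to the result defines a map $L_\lambda C:\mathbb S\to\mathbb R^n$. The linear differential operator $L_\lambda$ has two properties.

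**(P1)** *For each $\xi$, the map $C\mapsto(L_\lambda C)(\xi)$ is onto $\mathbb R^n$, even on the space $\mathcal T$ of $\mathbb R^{4+k}$-valued trigonometric polynomials of degree at most two.*

Indeed, $Q$ is onto, $v_d\ne0$, and the derivatives of orders $0$ to $3$ of such a polynomial can be prescribed at a point.

**(P2)** *A smooth map $E:\mathbb S\to\mathbb R^n$ has the form $L_\lambda C$ if and only if $(D+\lambda)E=AE+BU$ for some smooth $U$ on $\mathbb S$.*

To see this, first prescribe $(h,\omega)=\epsilon e^{\lambda t}C(\xi)$ with $\dot\xi=v_d+h_3$, on a bounded time interval. Lemma 2 gives a solution for which $\chi$ and $\tilde u$ equal $\epsilon e^{\lambda t}$ times functions of $\xi$, up to $O(\epsilon^2)$. The first of these functions is $L_\lambda C$. Differentiation at $\epsilon=0$ gives the equation in (P2).

Conversely, apply the input $\tilde u=\epsilon e^{\lambda t}U(\xi)$ from the initial value $\chi=\epsilon E(\xi)$. Up to $O(\epsilon^2)$, we get $\chi=\epsilon e^{\lambda t}E$ and $(h,\omega)=\epsilon e^{\lambda t}C$, where $C=\frac{\partial(h,\omega)}{\partial\chi}E$. The solution is smooth in $(t,\epsilon)$, so these expansions may be differentiated in time. Differentiating the identity $x=\Psi(\xi,\zeta)$ at $\epsilon=0$ then gives $E=L_\lambda C$.

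The next lemma is related to Brunovský's assignment of Floquet multipliers [13]. We need to preserve modes that have already been chosen, so we prove it directly.

**Lemma 7.** *Let $\lambda_1,\dots,\lambda_n$ be distinct real numbers, and let $j<n$. Suppose that $E_i=L_{\lambda_i}C_i$, $i\le j$, are linearly independent at every $\xi$. Then $C_{j+1}$ can be chosen so that the same holds for $i\le j+1$.*

*Proof.* Suppose first that $j\le n-2$. By (P1), the pairs $(\xi,C)\in\mathbb S\times\mathcal T$ with

$$(L_{\lambda_{j+1}}C)(\xi)\in\mathrm{span}\{E_1(\xi),\dots,E_j(\xi)\}$$

form a submanifold of dimension $1+\dim\mathcal T-(n-j)<\dim\mathcal T$. Its projection to $\mathcal T$ has measure zero. Any $C$ outside this projection will do.

Now let $j=n-1$. Let $\varpi(\xi)$ be the unit vector orthogonal to $E_1,\dots,E_{n-1}$ that completes them to a positively oriented basis. Let $U_i$ correspond to $E_i$ in (P2). For a constant $\beta$, define $K(\xi)$ by $KE_i=U_i$ and $K\varpi=\beta B^\top\varpi$. Then $(A+BK)E_i=(D+\lambda_i)E_i$. Writing $\chi=\sum_{i<n}s_iE_i+s_n\varpi$ in (12), we find

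$$
\dot s_n=\big(\varpi^\top A\varpi+\beta\|B^\top\varpi\|^2\big)s_n+\varpi^\top B(\tilde u-K\chi). \tag{13}
$$

We claim that $B^\top\varpi$ is not identically zero. Otherwise, (P2) and (13) show that $\varpi^\top L_0C$ solves a homogeneous scalar linear equation for every $C$. If $C$ is supported in a short arc, this solution vanishes outside the arc, and hence everywhere. This contradicts (P1), because multiplying $C$ by a cutoff equal to one near $\xi$ does not change $(L_0C)(\xi)$.

We can therefore choose $\beta$ so that the coefficient of $s_n$ in parentheses in (13) has time average $\lambda_n$. Take $\tilde u=K\chi$. Then (13) has a solution $s_n=e^{\lambda_nt}\pi_n$ with $\pi_n$ positive and periodic. The other coordinates obey $\dot s_i=\lambda_is_i+d_is_n$, with periodic coefficients $d_i$. Since $\lambda_i\neq\lambda_n$, the equation

$$\dot\pi_i=(\lambda_i-\lambda_n)\pi_i+d_i\pi_n$$

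has a periodic solution. The vector $E_n=\sum_{i<n}\pi_iE_i+\pi_n\varpi$ is everywhere independent of $E_1,\dots,E_{n-1}$, and it satisfies $(D+\lambda_n)E_n=(A+BK)E_n$. By (P2), it equals $L_{\lambda_n}C_n$ for some $C_n$. ∎

### C. The least number of controller states

**Theorem 8.** *Let Assumption 1 hold with $v_d>0$, and let $k\ge0$ and $r\in\{1,2,3\}$. A smooth controller with $k$ states and path invariance of order $r$ exists if and only if*

$$
k\ \ge\ r+c-3. \tag{14}
$$

*When (14) holds, Problem 1 is solvable. More precisely, for any distinct negative numbers $\lambda_1,\dots,\lambda_{11+k}$, the controller can be chosen so that $\dot y_i=\lambda_iy_i$ in smooth local coordinates $(\xi,y)$ in which $\mathcal X^*\times\{0\}$ is $\{y=0\}$.*

*Proof. Necessity.* Choose $\xi_0$ with $c(\xi_0)=c$. In closed loop, $u_t$ and $\dot u_t$ are smooth functions of $(x,\omega)$, and they take their desired values at $\iota(\xi_0,0)$. Near that point, $(\xi,\zeta)$ is therefore a smooth function of $(x,\omega)$, and $x=\Psi(\xi,\zeta)$. The entries of $(\xi,\zeta)$ include the parameters $(\xi,\theta)$. Hence $\iota$ has a smooth local left inverse, and $\mathrm d\iota$ has rank $r+3$.

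The solutions in the family stay on the path, so $\zeta^\perp\circ\iota=0$. By Lemma 6, the $x$-component of $\mathrm d\iota$ has rank at most $6-c$ at $(\xi_0,0)$. The $\omega$-component has rank at most $k$. Thus $r+3\le6-c+k$.

*Sufficiency.* We construct the closed loop first and recover the controller from it. Consider the model

$$
\dot y_i=\lambda_iy_i,\qquad \dot\xi=v_d(\xi)+h_3,\qquad \mathrm{col}(h,\omega)=\sum_{i=1}^nC_i(\xi)\,y_i . \tag{15}
$$

Differentiation along (15) makes $\zeta$, $\dot\zeta$ and $\dot\omega$ smooth functions of $(\xi,y)$. By Lemma 2, the map

$$\Phi(\xi,y)=\big(\Psi(\xi,\zeta),\omega\big)$$

sends solutions of (15) with small $y$ to solutions of (1), accompanied by $\omega$. Their inputs $(u,\dot\omega)$ are given by a smooth function $\bar u(\xi,y)$ with positive thrust. The map $\Phi$ preserves $\xi$ and sends $(\xi,0)$ to $(x^*(\xi),0)$. At $y=0$,

$$\partial\chi/\partial y_i=L_{\lambda_i}C_i=:E_i .$$

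We take the first $r+2$ vectors $C_i$ constant, with all entries zero except the following.

- For $i\le r$, the $h_3$-entry is $1$, and the first $\omega$-entries are $\lambda_i^{\,j}$ for $3-c\le j\le r-1$. This list may be empty. By (14), it fits into $\omega$.
- For $i=r+1,r+2$, the $h_4$-entry is $1$.

Suppose that $\sum_{i\le r+2}y_iE_i(\xi)=0$. The corresponding variation of $\zeta$ has $\zeta^\perp=0$ and lies in the kernel described in Lemma 6. Its $h_4$- and $\dot h_4$-entries vanish, so $y_{r+1}=y_{r+2}=0$. Its $h_3^{(j)}$-entry is $\sum_{i\le r}\lambda_i^{\,j}y_i$, and this vanishes for $j<3-c$. The $\omega$-entries give the same equation for $3-c\le j\le r-1$. The resulting Vandermonde system forces $y_1=\dots=y_r=0$.

Thus $E_1,\dots,E_{r+2}$ are everywhere independent. Repeated use of Lemma 7 supplies the remaining $C_i$ so that $\mathrm d\Phi$ is invertible on $\{y=0\}$. By Theorem 1, $\Phi$ is a diffeomorphism on a set $\mathbb S\times\{\|y\|<\epsilon\}$, and this set is forward invariant under (15). The controller

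$$(u,\dot\omega)=\bar u\circ\Phi^{-1}(x,\omega)$$

has the closed loop (15), which gives G1 and G3.

Finally, the set $\{y_{r+3}=\dots=y_n=0\}$ is invariant, and $h_1=h_2=0$ on it. There, $\mathrm{col}(h_3,\dots,h_3^{(r-1)},h_4,\dot h_4)$ is an invertible linear function of $(y_1,\dots,y_{r+2})$. This gives G2. ∎

In particular, the best order of invariance for static feedback is $3-c$, and order 3 requires exactly $c$ controller states. Unlike the controller of Theorem 5, that of Theorem 8 involves generic choices and the inversion of a nonlinear map.

### D. The role of transversality

Call a state near $\mathcal X^*$ *followable* if some bounded measurable input with positive thrust keeps the vehicle on the path for a positive time. One might ask that all nearby followable states remain on the path, without restricting their acceleration and jerk as Definition 1 does.

**Theorem 9.** *Let Assumption 1 hold with $v_d>0$.*

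*(i) If $c=0$, the static controller of Theorem 8 with $r=3$ keeps every followable state in a neighborhood of $\mathcal X^*$ on the path for all $t\ge0$.*

*(ii) If $c\ge1$, then for every $u_{\max}$, every neighborhood of $\mathcal X^*$ contains a followable state from which no input with $u_t\le u_{\max}$ keeps the vehicle on the path for a positive time.*

*Proof.* By (9), a solution on the path satisfies

$$
u_tR_3^\perp=mN(\xi,\dot\xi) \tag{16}
$$

almost everywhere.

(i) Near $\mathcal X^*$, both $R_3^\perp$ and $N$ are nonzero. Hence (16) determines $u_t$ as a smooth function of $(\xi,\dot\xi,R)$, and then $\dot u_t$ as a smooth function of $x$. At a nearby followable state, both are close to their desired values. Lemma 2 gives $x=\Psi(\xi,\zeta)$ with $\zeta^\perp=0$ and $\zeta^\parallel$ small. This state is $\iota(\xi,\zeta^\parallel)$.

(ii) At a lowest point of the path, $\rho_3=0$ and $\langle\gamma'',e_3\rangle\le0$, so $\langle N_0,e_3\rangle\ge g$. The nonempty closed set $\{N_0=0\}$ therefore has a boundary point $\xi_0$. Let $f^*\neq0$ be the desired value of $f$ there. Fix a number $f$ of the same sign with $m|f|>u_{\max}$.

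Choose $(\xi_j,s_j)\to(\xi_0,v_d(\xi_0))$ with $N(\xi_j,s_j)\neq0$. Consider motions along the path with $h_4\equiv0$ that start at $\xi_j$ with speed $s_j$, the chosen value of $f$, and zero jerk. By (10) and (11), their initial axes $R_3$ tend to $R_d(\xi_0)e_3$. Their initial rates $\dot R_3$ tend to the desired rate plus a multiple of $N_1(\xi_0)$.

If $N_1(\xi_0)\ne0$, we remove this discrepancy as follows. Take

$$(\xi_j,s_j)=(\xi_0+v_dt_j,\ v_d+g\rho_3t_j),\qquad t_j\downarrow0,$$

with $v_d$ and $\rho_3$ evaluated at $\xi_0$. Differentiating $N$ and using $N_0(\xi_0)=0$ gives $N(\xi_j,s_j)=-v_dt_jN_1(\xi_0)+o(t_j)$. A change of jerk adds to $\dot R_3$ an arbitrary multiple of the nonzero vector $\Pi\rho=-\Pi N/f$. The line spanned by this vector tends to the line spanned by $N_1(\xi_0)$. We can therefore choose the jerks so that $\dot R_3$ tends to the desired rate.

In either case, we obtain followable states that converge to $x^*(\xi_0)$ and have $R_3^\perp\ne0$. From any of them, (16) forces the thrust to agree almost everywhere, for small $t$, with a continuous function whose initial value is $m\|F\|\ge m|f|>u_{\max}$. ∎

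**Remark 2.** The obstruction is felt before exact tangency. Consider any static controller with invariance of order 3, and let $\vartheta$ be the angle between $R_3$ and $\rho$ at a point of $\mathcal X^*$. Vary the initial jerk while keeping $\Omega_3$ fixed. By (9) and (10), $\dot u_t$ changes at the rate $m|\cos\vartheta|$, while $\Omega$ changes at the rate $m\sin\vartheta/u_t$. The closed-loop thrust rate therefore satisfies $\|\partial\dot u_t/\partial\Omega\|\ge u_t|\cot\vartheta|$.

## VIII. Examples

### A. Example 1: vertical circle

Let $\gamma=\varrho\,n$, where $n=\sin\phi\,e_1+\cos\phi\,e_3$ and $\phi=\xi/\varrho$. Let $v_d>0$ be constant. Then $F_d=ge_3+(v_d^2/\varrho)n$, so Assumption 1 holds exactly when $v_d^2\ne g\varrho$. We have

$$N_0=\Big(g\cos\phi+\frac{v_d^2}{\varrho}\Big)n,\qquad N_1=\frac{3g}{\varrho}\sin\phi\;n .$$

Hence $c=0$ for $v_d^2>g\varrho$, and $c=1$ for $v_d^2<g\varrho$. In the slow regime, [5] does not apply for any choice of surfaces. Theorem 5 applies in both regimes, with the explicit choice $l=R_de_3+e_2$ in (3). By Theorem 8, static feedback achieves invariance of order 2 on the slow loop, and one controller state is necessary and sufficient for order 3.

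### B. Example 2: vertical climb

Suppose that an embedded closed path contains a vertical segment and is flown at a constant speed $v_d>0$ with $v_d^2\max\|\gamma''\|<g$. Then Assumption 1 holds. On the segment, $e_3^\perp=\gamma''=\gamma'''=0$, so $c=2$. The closed-form controller of Theorem 5 thus attains the best order of invariance available to static feedback. For order 3, neither of the two states used in [3], [4] can be spared.

### C. Example 3: horizontal figure eight

For a horizontal figure eight with a transverse crossing and any $v_d>0$, we have $\langle N_0,e_3\rangle=g$. Thus H1 holds and $c=0$. The two velocities at the crossing differ, so H2 holds. Static feedback therefore solves Problem 1 with $r=3$, although the path is not embedded.

## IX. Conclusions

On a smooth closed embedded path, a quadrotor admits a locally exponentially stabilizing QSTFL whenever the desired motion can be flown with positive thrust. Transversality of the thrust axis matters only for the extent of path invariance. At positive speed, smooth controllers achieve invariance of order $r$ with $\max\{0,r+c-3\}$ states and no fewer, where $c$ is the ballistic index. This places the static design of [5] and the two-state designs of [3], [4] at the two ends of one sharp bound.
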